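# Domination Is Enough: A Short Correctness Proof for Sampled iMDP Abstractions with Epistemic Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Badings, Romao, Abate, and Jansen abstract a stochastic linear model with uncertain parameters into an interval Markov decision process (iMDP), using $L$ regions, $M$ actions, $N$ noise samples, and a confidence parameter $\beta$. Their main theorem states that, with confidence $1-2\beta LM$, the value computed on the iMDP is a lower bound on the reach-avoid probability of the resulting controller. We give a short, elementary proof of this guarantee in two cases. The first is that the successor set of an action does not depend on the state, an independence that the original proof invokes. The second is that $N>L$, with arbitrary successor sets. Some restriction is unavoidable: we construct counterexamples to the unrestricted statement with $N$ as large as order $L/\log^3L$. Our proof needs neither scenario optimization nor simulation relations. It caps the true transition probabilities at their upper bounds and moves the excess to the absorbing state.

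## 1 Introduction

**Sampled abstractions.** One way to certify a controller for a continuous stochastic model is to solve a finite model and transfer the result. Badings et al. (2023), hereafter BRAJ, do so when the system matrices lie in a known polytope and the noise can only be sampled. Their finite model is an iMDP (Givan, Leach, and Dean 2000). Their Theorem 2 transfers its robust value to the continuous model with confidence $1-2\beta LM$.

**Correct intervals are more than we need.** The usual argument first shows that every interval contains the true transition probability, and so pays for each interval separately. BRAJ count $LM$ intervals, on the grounds that an action has the same outcome in every state. However, their successor sets include an epistemic error that depends on the current region. There can thus be on the order of $L^2M$ different intervals. This leaves the following problem.

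> **Problem.** Keeping the abstraction and controller of BRAJ unchanged, prove their guarantee by elementary means, and find conditions under which the confidence $1-2\beta LM$ is valid.

**1) Domination in one step.** The absorbing state has value zero. It therefore suffices that the iMDP admits *some* distribution that gives each other state at most its true probability. We construct one directly from the sample counts.

**2) Correctness by induction.** A backward induction, consisting of one chain of inequalities, turns this into the guarantee on the controller.

**Contributions.** Theorem 1 gives an explicit confidence for every sample size and every $\beta\le1/2$. It gives the confidence $1-2\beta LM$ if successor sets are independent of the state, and also whenever $N>L$. The latter condition covers the sizes in the experiments of BRAJ, which use 20,000 samples and at most 8,000 regions. Beyond basic facts about binomial distributions, the proof uses only Hoeffding's inequality.

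We do not prove the confidence $1-2\beta LM$ without restriction, because that statement is false (Theorem 2). The counterexample is not needed for the correctness proof, which is contained in Sects. 3–5.

### Related Work

**Probability intervals.** BRAJ obtain their lower bounds from a theorem on scenario programs with discarded constraints. Meggendorfer, Weininger, and Wienhöft (2024) observed that bounds of this kind are weakened versions of those of Clopper and Pearson (1934). The first step of our Lemma 1 is the classical Clopper–Pearson argument.

**Correctness of abstractions.** The simplest earlier route that we know is that of Nazeri et al. (2025). It combines Clopper–Pearson intervals, a union bound over all transitions, and a transfer theorem based on simulation relations; for the latter, see also Badings and Abate (2025) and Nazeri et al. (2026). With state-dependent intervals, that route gives a failure probability of order $\beta L^2M$. We bypass both the simultaneous correctness of the intervals and the simulation relation. Our induction is standard dynamic programming (Iyengar 2005; Abate et al. 2008).

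**One-sided estimates.** Assigning value zero to unaccounted probability mass is a known device, used by Ashok, Křetínský, and Weininger (2019) and by Badings et al. (2026, Remark 3). Gracia et al. (2024) apply Hoeffding's inequality to unions of regions, and Weissman et al. (2003) take a union bound over all subsets of outcomes. We combine these ideas in the analysis alone, and exploit that the margins of the individual upper bounds add up. We have not found this argument, or the counterexample, in earlier work.

## 2 Problem Statement

### Stochastic Models with Parameter Uncertainty

The state $x_k\in\mathbb R^n$ follows

$$x_{k+1}=A(\alpha)x_k+B(\alpha)u_k+\eta_k,\qquad A(\alpha)=\sum_i\alpha_iA_i,\quad B(\alpha)=\sum_i\alpha_iB_i .$$

The input $u_k$ lies in a convex polytope $\mathcal U$, and the unknown parameter $\alpha$ lies in the unit simplex $\Gamma$.

**Assumption 1.** The $\eta_k$ are independent copies of a random vector $\eta$ with an unknown density. We are given $N\ge1$ further independent copies $\eta^{(1)},\dots,\eta^{(N)}$.

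### Reach-Avoid Planning Problem

Fix a compact safe set $\mathcal Z$, a Borel goal set $\mathcal G\subseteq\mathcal Z$, and a finite horizon $K$. Under a measurable controller $u_k=c(x_k,k)$, let $V(x_0,\alpha,c)$ be the probability of reaching $\mathcal G$ by time $K$ without first leaving $\mathcal Z$. We seek a lower bound on $V$ that holds for all $\alpha\in\Gamma$, with high probability over the samples.

## 3 Finite-State Abstraction

This section recalls the construction of BRAJ.

### States

A set $\mathcal X\subseteq\mathcal Z$ is divided into convex polytopes $\mathcal P_1,\dots,\mathcal P_L$ with disjoint interiors. The absorbing region is $\mathcal P_0=\mathrm{cl}(\mathbb R^n\setminus\mathcal X)$. The iMDP states are $0,\dots,L$, and $i\geq1$ is a goal state if $\mathcal P_i\subseteq\mathcal G$.

Let $T(x)$ be the index of a region containing $x$, with a fixed measurable rule on boundaries. Since $\eta$ has a density, for each fixed $y$ the point $y+\eta$ almost surely lies in exactly one region.

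### Actions

Fix a nominal parameter $\hat\alpha$ and target polytopes $\mathcal T_1,\dots,\mathcal T_M$. Action $\ell$ is enabled in state $i\ge1$ if every $x\in\mathcal P_i$ has an input $u\in\mathcal U$ with

$$A(\hat\alpha)x+B(\hat\alpha)u\in\mathcal T_\ell. \tag{1}$$

The possible epistemic errors in region $i$ form the set

$$\Delta_i=\big\{(A(\alpha)-A(\hat\alpha))x+(B(\alpha)-B(\hat\alpha))u:\ \alpha\in\Gamma,\ x\in\mathcal P_i,\ u\in\mathcal U\big\}.$$

The *successor set* $D_{i\ell}$ is the bounding box of $\mathcal T_\ell+\Delta_i$. Any other compact superset chosen before sampling works equally well in Theorem 1. If $x\in\mathcal P_i$ and $u\in\mathcal U$ satisfy (1), then

$$A(\alpha)x+B(\alpha)u\in D_{i\ell}\qquad\text{for all }\alpha\in\Gamma. \tag{2}$$

Let $\rho\le LM$ be the number of distinct successor sets of enabled pairs $(i,\ell)$.

### Transition Probability Intervals

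Fix $\beta\in(0,1/2]$; for larger $\beta$, the bound $1-2\beta LM$ is vacuous. For a successor set $D$ and $0\le j\le L$, count

$$R_j=\#\{\iota: D+\eta^{(\iota)}\subseteq\mathcal P_j\},\qquad \tilde R_j=\#\{\iota:(D+\eta^{(\iota)})\cap\mathcal P_j\ne\emptyset\}.$$

Write $F(r,a)=\mathbb P\{\mathrm{Bin}(N,a)\ge r\}$, which is strictly increasing in $a$ for $1\le r\le N$. For these $r$, define $\lambda_r$ by $F(r,\lambda_r)=\beta/N$, and put $\lambda_0=0$. The interval endpoints of BRAJ are

$$\underline p_j=\lambda_{R_j},\qquad \bar p_j=\min\{1,\ \tilde R_j/N+\varepsilon\},\qquad\text{where }\varepsilon=\sqrt{\frac{\log(1/\beta)}{2N}}.$$

Let $\mathcal Q(D)$ be the set of distributions $q$ on $\{0,\dots,L\}$ with $\underline p_j\le q_j\le\bar p_j$ for all $j$. We allow intervals $[0,\bar p_j]$, since these formulas produce them, although the iMDP definition in BRAJ excludes them.

The iMDP is almost surely well defined. Indeed, $r$ is a mode of $\mathrm{Bin}(N,r/N)$, so $F(r,r/N)\ge1/(N+1)\ge\beta/N$ and hence $\lambda_r\le r/N$. For any fixed $y\in D$, the empirical distribution of $T(y+\eta^{(\iota)})$ therefore lies in $\mathcal Q(D)$ almost surely (compare Badings et al. 2026). In particular,

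$$\underline p_j\le\bar p_j\ \text{ for all }j,\qquad \sum_{j=0}^L\underline p_j\le1. \tag{3}$$

### Robust Policy and Controller

As in the algorithm of BRAJ, the robust value is computed by value iteration, so the adversary may choose a new distribution at each step. Goal states have value $v_k(i)=1$ at all times. A non-goal state has value $0$ if $i=0$, if $k=K$, or if it has no enabled action. Otherwise,

$$v_k(i)=\max_{\ell\text{ enabled in }i}\ \min_{q\in\mathcal Q(D_{i\ell})}\ \sum_{j=1}^Lq_j\,v_{k+1}(j). \tag{4}$$

The optimal policy $\pi^\star(i,k)$ selects a maximizer in (4). The controller $c(x,k)$ measurably selects an input satisfying (1) for $\ell=\pi^\star(T(x),k)$, and uses any fixed input where (4) does not apply. BRAJ take an input whose nominal successor is closest to a given point of $\mathcal T_\ell$; the particular choice plays no role here.

## 4 PAC Domination via Sampling

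We use the following inequality of Hoeffding (1963): the probability of an event exceeds its frequency in $N$ independent trials by more than $t>0$ with probability at most $e^{-2Nt^2}$. Set

$$\gamma=\frac LN+(1+\beta^3)^L .$$

**Lemma 1 (Domination).** *Fix a successor set $D$. With probability at least $1-\gamma\beta$, for every $y\in D$ there is a $q\in\mathcal Q(D)$ such that*

$$q_j\le\mathbb P\{y+\eta\in\mathcal P_j\}\qquad\text{for }j=1,\dots,L.$$

*Proof.* **Lower bounds.** Let $a_j=\mathbb P\{D+\eta\subseteq\mathcal P_j\}$, and let $r$ be the least count with $\lambda_r>a_j$. If there is none, then always $\underline p_j\le a_j$. Otherwise, $\underline p_j>a_j$ forces $R_j\ge r$, which has probability $F(r,a_j)\le F(r,\lambda_r)=\beta/N$. So, except with probability at most $L\beta/N$,

$$\underline p_j\le a_j\qquad\text{for }j=1,\dots,L. \tag{5}$$

**Upper bounds.** Let $S\subseteq\{0,\dots,L\}$ contain $0$. At most $\sum_{j\in S}\tilde R_j$ of the sets $D+\eta^{(\iota)}$ meet $\bigcup_{j\in S}\mathcal P_j$. By Hoeffding's inequality with $t=|S|\varepsilon$, the bound

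$$\mathbb P\Big\{D+\eta\text{ meets }\bigcup_{j\in S}\mathcal P_j\Big\}\le\sum_{j\in S}\big(\tilde R_j/N+\varepsilon\big) \tag{6}$$

fails with probability at most $\beta^{|S|^2}$. Since $(s+1)^2\ge1+3s$ for integers $s\geq0$, the total over all such $S$ is at most

$$\sum_{s=0}^L\binom Ls\beta^{(s+1)^2}\le\beta(1+\beta^3)^L .$$

**Moving the excess.** Assume (3), (5), and all the bounds (6). Take any $y\in D$ and put $p_j=\mathbb P\{y+\eta\in\mathcal P_j\}\ge a_j$. For $j\ge1$, let $q_j$ range over the nonempty interval $[\underline p_j,\min\{p_j,\bar p_j\}]$, and set $q_0=1-\sum_{j\ge1}q_j$. It remains to achieve $q_0\in[\underline p_0,\bar p_0]$.

The largest attainable $q_0$ is at least $\underline p_0$, by (3). With $J=\{j\ge1:p_j>\bar p_j\}$, the smallest is

$$p_0+\sum_{j\in J}(p_j-\bar p_j).$$

For $j\in J$ we have $\bar p_j<1$, so $\bar p_j=\tilde R_j/N+\varepsilon$. The left side of (6) is at least $\sum_{j\in S}p_j$, so taking $S=J\cup\{0\}$ bounds this smallest value by $\tilde R_0/N+\varepsilon$. It is also at most $1$, and hence at most $\bar p_0$. The attainable values form an interval, which therefore meets $[\underline p_0,\bar p_0]$. ∎

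## 5 Correctness of the Abstraction

**Theorem 1 (Correctness of the iMDP).** *Under Assumption 1, construct the iMDP and controller of Sect. 3 with $0<\beta\le1/2$. With probability at least $1-\rho\gamma\beta$ over the samples,*

$$V(x_0,\alpha,c)\ge v_0(T(x_0))\qquad\text{for all }x_0\in\mathbb R^n\text{ and all }\alpha\in\Gamma. \tag{7}$$

*Moreover, (7) holds with probability at least $1-2\beta LM$ in each of the following cases:*

*(a) $\rho\le M$, as when $D_{i\ell}$ does not depend on $i$;*

*(b) $N>L$.*

*Proof.* With probability at least $1-\rho\gamma\beta$, the conclusion of Lemma 1 holds for all $\rho$ successor sets. Fix such samples and any $\alpha$. Let $V_k(x)$ be the reach-avoid probability under $c$ when starting from $x$ at time $k$. We prove $V_k(x)\ge v_k(T(x))$ by backward induction on $k$.

The claim is immediate if $x\in\mathcal G$ or $v_k(T(x))=0$, which covers $k=K$. Otherwise, let $i=T(x)$ and $\ell=\pi^\star(i,k)$. Then $x$ is safe, and $y=A(\alpha)x+B(\alpha)c(x,k)$ lies in $D_{i\ell}$ by (2). With $q$ from Lemma 1,

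$$V_k(x)=\mathbb E\,V_{k+1}(y+\eta)\ \ge\ \sum_{j=1}^L\mathbb P\{y+\eta\in\mathcal P_j\}\,v_{k+1}(j)\ \ge\ \sum_{j=1}^Lq_j\,v_{k+1}(j)\ \ge\ v_k(i).$$

This proves (7).

For (a) and (b), we may assume $\beta<1/(2L)$, since the claim is otherwise vacuous. Then

$$(1+\beta^3)^L\le\frac1{1-L\beta^3}\le1+\frac1{8L^2-1}\le1+\frac1{L+1}.$$

In case (b), this gives $\gamma\le2$, while $\rho\le LM$. In case (a) with $L\ge2$, it gives $\gamma\le L+2\le2L$, while $\rho\le M$. If $L=1$, only a goal state can have positive value, so (7) always holds. ∎

### Uncertain Additive Disturbance

The dynamics enter the proof only through (2). Theorem 1 therefore also covers any sequence of additive disturbances from a known compact set, once that set is added to each $D_{i\ell}$. It also remains valid if the intervals are widened, as in the sample merging of BRAJ, because the distribution $q$ of Lemma 1 stays admissible.

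## 6 Limits of the Guarantee

Condition (b) cannot be dropped, and as a condition on $N$ and $L$ it is optimal up to a factor of order $\log^3L$.

**Theorem 2 (Too few samples).** *Let $h\ge13$ and $N\ge1$ be integers with $N<2^h/(32h^2)$. For every sufficiently small $\beta>0$, there are a model and an abstraction as in Sects. 2 and 3, with*

$$L=(h-1)2^h+2,\qquad M=h,$$

*and fixed $x_0$ and $\alpha$, such that $V(x_0,\alpha,c)<v_0(T(x_0))$ with probability greater than $2\beta LM$. This holds however ties in (4) are broken.*

Since $2^h\le L\le h2^h$, the theorem applies to every $N<L/(32\log_2^3L)$ for these values of $L$. The example has disjoint boxes as regions and the identity as nominal matrix, so it meets the standing assumptions of BRAJ.

Intuitively, one rare sample marks one of many narrow routes to the goal. The policy commits to that route and overestimates its probability. The proof is in Appendix A.

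## 7 Conclusions and Future Work

One domination lemma and one induction prove the guarantee of BRAJ with confidence $1-2\beta LM$, provided that successor sets are state-independent or $N>L$. Without either condition, we obtain the confidence $1-\rho\gamma\beta$, and the original confidence can fail.

**Sample size.** For state-dependent successor sets, a gap remains between the counterexamples, with $N$ of order $L/\log^3L$, and the sufficient condition $N>L$. We have not determined the exact threshold.

## A Proofs

### Proof of Theorem 2 (Too Few Samples)

Put $m=2^h$, $b=\beta/(8N^2)$, and $K=2h$. All norms are maximum norms, and $e_1,\dots,e_m$ are the unit vectors of $\mathbb R^m$.

**Dynamics.** Write $x=(z,\sigma_0,\sigma_1,w_0,w_1)$, with $z\in\mathbb R$ and the other four blocks in $\mathbb R^m$. Subscripts of $\sigma$ and $w$, and of the types $g$ and $d$ below, are read modulo 2. Define $Ex=(0,0,0,\sigma_0,\sigma_1)$ and take

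$$A_1=B_1=B_2=I,\qquad A_2=I+E,\qquad \alpha=(1-\theta,\theta),\qquad \mathcal U=[-h,\tfrac32]\times[-4,4]^{4m}.$$

The nominal parameter is $\theta=0$, the true parameter is $\theta=1$, and the initial state is the origin.

**States and actions.** For $0\le t\le h$, let layer $Y_t$ be the box given by

$$|z-t|\le\tfrac14,\qquad\|\sigma_0\|,\|\sigma_1\|\le2,\qquad\|w_0\|,\|w_1\|\le4,$$

together with the entrywise constraint $w_{t-1}\le\frac12$ if $t\ge2$. The regions are $Y_0$, the goal $\mathcal G=Y_h$, and

$$Y_{t,r}=\{x\in Y_t:\|\sigma_t-e_r\|\le\tfrac14\},\qquad1\le t<h,\quad1\le r\le m.$$

These are $L=(h-1)m+2$ disjoint boxes. Let $\mathcal Z=\mathcal X$ be their union.

For $1\le\ell\le h$, the target $\mathcal T_\ell$ is the single point $\tau_\ell=(\ell,0,0,0,0)$. By the choice of $\mathcal U$, action $\ell$ is enabled in the regions of layer $t$ exactly when $\ell\le t+1$. Its input is $\tau_\ell-x$, and the successor state is $\tau_\ell+\theta Ex+\eta$.

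**Noise.** For each $g=(g_0,g_1)\in\{1,\dots,m\}^2$, the noise has *type* $g$ with probability $b$. It is then uniform on the cube of radius $\frac18$ around

$$(0,\ e_{g_0},\ e_{g_1},\ -e_{g_0},\ -e_{g_1}).$$

With the remaining probability $1-m^2b$, it is uniform on the cube of radius $\frac18$ around $(2h,0,0,0,0)$, and every action then leads outside $\mathcal Z$.

Under action $\ell$ and noise of type $g$, the successor is within $\frac18$ of

$$(\ell,\ e_{g_0},\ e_{g_1},\ \theta\sigma_0-e_{g_0},\ \theta\sigma_1-e_{g_1}).$$

It thus satisfies the norm bounds that define the layers. For $1\le t<h$, we obtain three facts.

1. From any region, action $1$ leads into $Y_{1,g_1}$, for every $\theta\in[0,1]$.
2. From $Y_{t,g_t}$, action $t+1$ leads into $Y_{t+1,g_{t+1}}$, or into $Y_h$ if $t+1=h$, for every $\theta$. Indeed, each entry of the new $w_t$ is at most $\frac14+\frac18<\frac12$.
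3. From $Y_{t,r}$ with $r\ne g_t$, action $t+1$ leads outside $\mathcal Z$ when $\theta=1$. Indeed, entry $r$ of the new $w_t$ is at least $\frac34-\frac18>\frac12$.

As the regions are boxes, facts 1 and 2 also hold for the bounding boxes $D_{i\ell}+\eta$.

**A misleading sample.** Consider the event that exactly one of the $N$ samples has a type. For small $\beta$, its probability is

$$Nm^2b\,(1-m^2b)^{N-1}\ \ge\ \frac{m^2\beta}{16N}\ >\ 2\beta h^2m\ \ge\ 2\beta LM .$$

We show that the guarantee fails on this event. Let $d$ be the type of that sample, and call the regions $Y_0$, $Y_h$, and $Y_{t,d_t}$ *marked*.

**Value on the iMDP.** From $\beta/N=1-(1-\lambda_1)^N\le N\lambda_1$, we get $\lambda_1\ge8b$. By fact 1, action $1$ leads from any region to the marked region of layer 1 with lower bound $\lambda_1$. By fact 2, the same lower bound applies to each further step along the marked regions. Since $K=2h$, choosing action $1$ in any non-goal state $i\ge1$ at any time $k\le h$ secures a value of at least $\lambda_1^h>0$. In particular,

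$$v_0(T(x_0))\ge(8b)^h .$$

Now consider action $t+1$ in an unmarked region of layer $t$. By fact 3 and the choice of the noise, each of the $N$ sampled sets contains a point outside $\mathcal Z$. Hence $\underline p_j=0$ for all $j\ge1$ and $\bar p_0=1$, so this action has value zero. The policy therefore does not choose it at time $t$.

**True probability.** A safe trajectory climbs at most one layer per step. To reach the goal by time $h$, it must use action $t+1$ in layer $t$ at each time $t<h$, so it visits only marked regions. This requires the following of the noise:

- The type of $\eta_0$ satisfies $g_1=d_1$, which has probability $mb$.
- Each of $\eta_1,\dots,\eta_{h-2}$ has type $d$, which has probability $b$ each.
- The type of $\eta_{h-1}$ satisfies $g_{h-1}=d_{h-1}$, which has probability $mb$.

Together, these have probability $m^2b^h=(4b)^h$. To first reach the goal at a later time, each of $\eta_0,\dots,\eta_h$ must have a type. Thus, for sufficiently small $\beta$,

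$$V(x_0,\alpha,c)\ \le\ (4b)^h+(m^2b)^{h+1}\ <\ (8b)^h\ \le\ v_0(T(x_0)).\qquad∎$$
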